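\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\tab}[1]{\mathsf{#1}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\PA}{\mathcal{A}}
\newcommand{\FA}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hull}[1]{\langle #1\rangle}

\begin{document}

\title{Deciding Separation Logic Entailments With Balance Constraints:
Ranked Antecedents and Finitary Equational Consequents}
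\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entailments between user-defined Separation Logic predicates that
constrain the shape of a heap, the order of its keys and its balance. The
inductive rules are progressing and connected, and keys are rational numbers.
The antecedent is established and \emph{ranked}: its balance conditions bear on
one natural number per predicate, which never increases along recursive calls.
The consequent is \emph{equational}: it computes integers bottom-up with affine
functions and tests equations between them. We prove that validity is decidable
for such sequents when they are \emph{finitary}, which bounds the number of
different data constraints that the consequent can impose on one piece of heap.
This class contains the known decidable fragment of established definitions
without data. It also contains an effectively recognizable class that covers AVL
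trees, red-black trees with stored colours and B-trees of a fixed order, with
ordered keys and sizes. Termination follows from the Hilbert basis theorem up to
symmetry. Validity is undecidable without the finitary condition, with integer
disequations in the consequent, or with two ranks in the antecedent.
\end{abstract}

\section{Introduction}

In Separation Logic (SL) \cite{Reynolds}, data structures are denoted by
inductively defined predicates, and verification conditions are entailments
between formulas built on these predicates. The problem is well understood for
predicates that only describe shapes. It is decidable when the inductive rules
are progressing, connected and established \cite{IRS}, and it is then
$2$-$\mathsf{EXPTIME}$-complete \cite{MPZ,EIP}. However, the invariant of a data
structure is seldom a pure shape property. In an AVL tree the keys are ordered,
the heights of two siblings differ by at most one, and the nodes may store
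further numbers such as sizes.

Echenim and Peltier \cite{EP} designed a sequent calculus that combines rules of
the above form with theory reasoning. Its proofs may be infinite. They obtain
termination when the theory is reduced to equality and when the antecedent uses
no recursion, and they ask for classes on which termination holds with a
nontrivial theory. Such classes have to be chosen with care, because the
successor relation and its complement already make the problem undecidable
\cite{EPtwo}, and any definition of height uses the successor.

Complete entailment procedures that handle data are known for compositional
predicates that follow a fixed template \cite{GCW,LeLe}, and for non-overlapping
rules without arithmetic \cite{EPtract}. For predicates with arithmetic that can
express balance, the decision procedures we know of address satisfiability
\cite{TLC,XCW}. Outside SL, the closest work is that of Habermehl, Iosif and
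Vojnar \cite{HIV}. Their tree automata with size constraints recognize AVL and
red-black trees, and inclusion is decidable for automata that share one size
function. Qiu and Wang \cite{QW} decide a logic of trees with measures through a
small model property. Both formalisms speak about trees. In an SL entailment the
heap need not be a tree, and the two sides may traverse it in different orders
and measure it in different ways.

In this paper we give a decision procedure for a class of entailments between
user-defined predicates with balance constraints. To our knowledge it is the
first one. All rules are progressing and connected, and keys range over
$(\Q,<)$. The antecedent is established and \emph{ranked}: every predicate has a
rank in $\N$ that does not increase along calls, and any number of polynomial
measures that it computes without testing them. The consequent is
\emph{equational}: it computes any number of affine measures and tests equations
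between them. Under these assumptions we obtain the following results.
\begin{enumerate}
\item We define finite, checkable proofs and show that they are sound
(Theorem~\ref{thm:sound}).
\item Every valid \emph{finitary} sequent has a proof, so validity is decidable
for finitary sequents (Theorem~\ref{thm:main}). The condition bounds the number
of different data constraints that the consequent can impose on one piece of heap
(Definition~\ref{def:finitary}). The bound need not be known. The condition
always holds in the absence of data, so the theorem extends that of \cite{IRS}.
\item We identify a decidable sufficient condition for being finitary
(Theorem~\ref{thm:structural}). It holds, for every antecedent as above, when the
consequent consists of AVL trees, red-black trees with stored colours or B-trees
of a fixed order, rooted at free variables. Some sequents that are not finitary
are also provable, for instance the statement that every AVL tree can be coloured
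as a red-black tree (Example~\ref{ex:rb}).
\item Validity becomes undecidable if the finitary condition is dropped, if the
consequent may test integer disequations, or if the antecedent may use two ranks
(Theorem~\ref{thm:undec}).
\end{enumerate}

The termination proof follows the method of polynomial invariants that Seidl,
Maneth and Kemper \cite{SMK} developed for tree transducers (see also
\cite{BDSW}, and \cite{CK} for an earlier compactness argument on finite-valued
transducers). That method does not apply directly to balanced trees. A perfect
binary tree of height $h$ has $2^h-1$ inner nodes, and the pairs $(h,2^h-1)$
satisfy no nontrivial polynomial equation. The useful invariant is that \emph{any
two} perfect trees of the same height have the same size. But an invariant on two
trees is derived from one on their four subtrees, which is derived from one on
eight, and so on. We therefore consider all the equations that relate any number
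of trees of the same rank. They form an ideal in infinitely many variables that is
stable under permuting the trees, and such ideals are finitely generated up to
symmetry \cite{Cohen,HS}. Ghosh and Lasota \cite{GL} apply basis theorems of this
kind to automata over infinite alphabets, where the symmetry permutes data
values. A second difficulty is that the consequent is nondeterministic. We
resolve its choices by a compactness argument, keeping a bounded number of
alternatives as in the notion of width of an automaton \cite{KM}.

\section{Preliminaries}

\subsection{Syntax and Semantics}

There are three sorts: \emph{locations} range over a countably infinite set,
\emph{keys} over $\Q$ and \emph{numbers} over $\Z$. A \emph{constraint} is a
separating conjunction of equations and disequations between locations, of atoms
$a\le b$ and $a<b$ between keys, and of arithmetic atoms on numbers. An equation
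between keys stands for two inequalities. A constraint thus has a location part,
a key part and a numeric part. We fix a finite set of \emph{constructors}, each
of which determines a list of sorted fields.

\begin{definition}
A (progressing and connected) \emph{rule} has the form
\[
p(\vec{x}) \Leftarrow \exists \vec{u}.\; x_1\mapsto \pr{c}(\vec{y}) *
q_1(\vec{v}_1)*\dots*q_m(\vec{v}_m)*\chi ,
\]
where $\pr{c}$ is a constructor, $\chi$ is a constraint, the parameters
$\vec{x}=(x_1,x_2,\dots)$ are distinct, all variables occur in $\vec{x}$ or
$\vec{u}$, and the first argument of every $q_i$ occurs in $\vec{y}$. We call
$p(\vec{x})$ the \emph{head}, $x_1$ the \emph{address}, $\vec{y}$ the
\emph{fields} and the atoms $q_i(\vec{v}_i)$ the \emph{calls}. Every numeric
variable of the rule is required to occur exactly once in
$\vec{x},\vec{y},\vec{v}_1,\dots,\vec{v}_m$.

A \emph{sequent} $\phi\vdash\psi_1,\dots,\psi_n$ comes with a finite set of
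rules. The \emph{antecedent} $\phi$ is a separating conjunction of calls and of a
constraint. Each formula $\psi_i$ of the \emph{consequent} is of the same form,
with a prefix of existential quantifiers.
\end{definition}

A \emph{heap} maps finitely many locations to records $\pr{c}(\dots)$, and a
\emph{store} gives values to the variables. The semantics is that of \cite{EP},
with sorts added. A points-to atom describes a heap with one record, $*$ splits
the heap into disjoint parts, a constraint holds when it is true in the store and
the heap is empty, and a call holds when one of its predicate-free unfoldings
does. A sequent is \emph{valid} if every model of $\phi$ satisfies some $\psi_i$.
Stores are not assumed to be injective.

After copying rules we may assume that the two sides use disjoint sets of
predicates, so that we can speak of \emph{left} and \emph{right} rules. A
points-to atom in a sequent is represented by a predicate with a single rule. In
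examples we omit the quantifiers of rules and write terms as arguments; both are
abbreviations.

\subsection{Establishment}

\begin{definition}
The antecedent $\phi$ is \emph{established} if, in each of its predicate-free
unfoldings, every existential location variable is connected by a (possibly
empty) chain of equations to an address or to a free variable.
\end{definition}

This follows from the establishment condition of \cite{IRS,EP}. Nothing of the
kind is required of keys, of numbers or of the consequent.

\subsection{Ranked Antecedents and Equational Consequents}

Below, $\bowtie$ denotes one of $=$, $\le$, $\ge$, and polynomials have integer
coefficients.

\begin{definition}\label{def:ranked}
The antecedent is \emph{ranked} if the numeric parameters of every left predicate
are divided into one \emph{rank}, some \emph{static parameters} and some
\emph{measures}, with the following properties. The numeric part of a left rule
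whose head has rank $r$ consists of:
\begin{itemize}
\item[(L1)] the atom $r\ge0$ and, for each call with rank $r'$, one atom
$r'=r-c$ or $r'\le r-c$, where $c\in\N$;
\item[(L2)] for each static argument of a call, one equation with a static
parameter of the head;
\item[(L3)] any number of \emph{tests} $r\bowtie c$ and $r\bowtie z+c$, where $z$
is a static parameter of the head and $c\in\Z$;
\item[(L4)] one equation $y=P$ for each measure $y$ of the head and for some of
the numeric fields $y$. The other numeric fields are the \emph{inputs} of the
rule, and $P$ is a polynomial in $r$, the inputs, and the ranks and measures of
the calls.
\end{itemize}
Let $z_1,\dots,z_g$ be the variables used in $\phi$ as rank or static arguments.
The numeric part of $\phi$ consists of the atoms $z_i\ge0$ and of any number of
atoms $z_i\bowtie c$ and $z_i\bowtie z_j+c$. Every variable used as a measure
argument occurs only once in $\phi$. The remaining free numeric variables of the
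sequent are the \emph{inputs} of $\phi$.
\end{definition}

An antecedent without numbers becomes ranked once every predicate is given a
rank equal to $0$. The atoms $r\ge 0$ and $z_i\ge0$ are left implicit in
examples.

\begin{definition}\label{def:equational}
The consequent is \emph{equational} if the following conditions hold. The numeric
part of a right rule consists of one \emph{definition} $y=P$ for each numeric
parameter $y$ of the head, and of any number of \emph{guards} $P=0$, where every
$P$ is a polynomial of degree at most $1$ in the numeric fields and the numeric
arguments of the calls. In each $\psi_i$, the numeric arguments of the calls are
distinct and are exactly the quantified numeric variables, and the numeric part
consists of guards $P=0$, where $P$ is any polynomial.
\end{definition}

\begin{example}\label{ex:avl}
AVL trees of height $h$ with $n$ keys, all between $a$ and $b$, are defined by
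the following rules, where $(i,j)$ ranges over $\{(1,1),(1,2),(2,1)\}$:
\begin{align*}
\pr{avl}(x,a,b,h,n) \Leftarrow{}& x\mapsto\pr{leaf} * h=0 * n=0\\
\pr{avl}(x,a,b,h,n) \Leftarrow{}& x\mapsto\pr{node}(x',x'',v) * a<v * v<b\\
&*\pr{avl}(x',a,v,h_1,n_1)*\pr{avl}(x'',v,b,h_2,n_2)\\
&* h_1=h-i * h_2=h-j * n=n_1+n_2+1 .
\end{align*}
On the left, $h$ is the rank and $n$ is a measure. On the right, the same
constraint is read as the definitions $h=h_1+i$ and $n=n_1+n_2+1$ with the guard
$h_1+i-h_2-j=0$. A tree with a hole is defined in the same way, with additional
parameters for the address, the key bounds and the height of the missing subtree.
On the left this height is a static parameter, which is tested at the parent of
the hole. On the right it is defined at that node and passed upwards. Parent
pointers and linked leaves only need further location parameters.
\end{example}

\begin{example}\label{ex:perfect}
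The two sides may use different notions of balance. Consider the rules
\begin{align*}
\pr{perf}(x,h) &\Leftarrow x\mapsto\pr{leaf}*h=0\\
\pr{perf}(x,h) &\Leftarrow x\mapsto\pr{node}(x',x'',v)*\pr{perf}(x',h-1)*\pr{perf}(x'',h-1)\\
\pr{sb}(x,n) &\Leftarrow x\mapsto\pr{leaf}*n=0\\
\pr{sb}(x,n) &\Leftarrow x\mapsto\pr{node}(x',x'',v)*\pr{sb}(x',m)*\pr{sb}(x'',m)*n=2m+1 .
\end{align*}
The valid sequent $\pr{perf}(x,h)\vdash\exists n.\,\pr{sb}(x,n)$ derives
equations between sizes from equations between heights.
\end{example}

Until Section~\ref{sec:undec}, we fix a sequent with an established and ranked
antecedent and an equational consequent. Let $w$ bound the number of its free
variables, and the numbers of variables and of calls in each of its rules and
formulas.

\section{Left Trees and Parses}

We first restate validity in terms of unfolding trees.

\begin{definition}
A \emph{skeleton} $S$ is a finite ordered tree whose root carries $\phi$ and
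whose other nodes, the \emph{cells}, carry left rules. A node has one child for
each call, and the rule of that child defines the predicate of the call. Every
node also carries a set of \emph{marks}. At the root these are equations between
free location variables. At a cell they are equations between its address and
free location variables.

Every cell has its own copy of the variables of its rule, and the root has the
free variables of the sequent. These are the \emph{left variables}. We denote by
$\Lambda_S$ the conjunction of all constraints, all marks, and the equations
between the arguments of each call and the parameters of the corresponding child.
Let $\sim$ be the equivalence generated by the location equations of $\Lambda_S$.
The skeleton is \emph{consistent} if the key part of $\Lambda_S$ is satisfiable
and $\sim$ relates neither the addresses of two distinct cells nor the two sides
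of a disequation. A \emph{left tree} is a skeleton together with a solution of
the numeric part of $\Lambda_S$.
\end{definition}

\begin{definition}
A \emph{parse} $\mu$ of a skeleton assigns a formula $\psi_i$ to the root, and to
each cell a right rule with the constructor of that cell. It also \emph{links}
each call of these formulas and rules to a cell whose right rule defines the
called predicate. Every cell must be the target of exactly one link, and the
links must form a tree, which may differ from the skeleton.

Using fresh copies of the variables of the right rules and of the bound variables
of $\psi_i$, we denote by $\Theta_\mu$ the conjunction of their constraints, of
the equations between arguments and parameters along the links, and of the
equations that identify the address and fields of the right rule at each cell
with those of its left rule.
\begin{itemize}
\item The parse is \emph{admissible} if the equivalence generated by $\sim$ and
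the location equations of $\Theta_\mu$ merges no two $\sim$-classes and
contradicts no disequation of $\Theta_\mu$.
\item It is \emph{exact} for a left tree if it is admissible and the numeric part
of $\Theta_\mu$ is satisfiable with the values given by that tree.
\item Its \emph{key condition} $K_\mu$ is the key part of $\Theta_\mu$, with all
variables other than the left variables existentially quantified.
\end{itemize}
A set of parses \emph{covers} $S$, or a left tree with skeleton $S$, if the key
part of $\Lambda_S$ implies the disjunction of their key conditions.
\end{definition}

\begin{proposition}\label{prop:valid}
The sequent is valid iff every consistent left tree is covered by its exact
parses. Consequently, non-validity is semi-decidable.
\end{proposition}
\begin{proof}
A consistent left tree, an injective assignment of locations to the
$\sim$-classes and a solution of the key part of $\Lambda_S$ define a model of
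$\phi$, with one record for each cell. Every model of $\phi$ is obtained in this
way. Indeed, take an unfolding that it satisfies, with values for all variables,
and use as marks all the true equations of the permitted forms. By establishment
every $\sim$-class contains an address or a free variable. Distinct cells have
distinct addresses, so by the choice of the marks distinct classes have distinct
values.

Each rule allocates one record. Hence the model satisfies some $\psi_i$ iff, for
some parse $\mu$, the values of the left variables extend to a solution of
$\Theta_\mu$. The three parts of $\Theta_\mu$ share no variable and there are
infinitely many locations, so this holds iff $\mu$ is exact and $K_\mu$ is true.
This proves the equivalence.

Left trees can be enumerated, and each has finitely many parses. Exactness is
checked by evaluating the definitions from the leaves of the parse upwards, and
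covering is a first-order property of $(\Q,<)$.
\end{proof}

\section{Heap Splitting}

In this section we cut a parse along a subtree of the skeleton. The resulting
objects correspond to the partially unfolded atoms of \cite{EP}, and the use of
monadic second-order logic (MSO) follows \cite{IRS}.

\begin{lemma}\label{lem:cross}
Let $\mu$ be an admissible parse of a consistent skeleton and let $t$ be the
subtree rooted at a cell. At most $3w$ links have exactly one end in $t$.
\end{lemma}
\begin{proof}
At most $w$ links start at the root. Consider a link from a cell $u$ to a cell
$v$, exactly one of which lies in $t$. By connectivity and admissibility, some
field of $u$ is $\sim$-equivalent to the address of $v$. A chain of equations
between them contains an equation between a variable of $t$ and a variable
outside $t$. This equation involves a parameter of the root of $t$, or else it is
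a mark and involves a free variable. So the address of $v$ lies in one of at most
$2w$ classes. Each class contains the address of at most one cell, and each cell
is the target of one link.
\end{proof}

The \emph{fragment} $\mu|_t$ consists of the right rules at the cells of $t$ and
of the links between these cells. It is a forest. Its unlinked heads, one for
each tree of the forest, are its \emph{entries}, and its unlinked calls are its
\emph{holes}. Its \emph{interface} lists the entries and holes, ordered first by
the preorder of their cells and then by their position in the rule. It records
the predicate of each, and the entry above each hole. We only consider interfaces
of length at most $3w$. Their number is finite and is denoted by $\iota$.

A \emph{label} for a node with $m$ children has $m+1$ \emph{constituents}: a
right rule with the constructor of the node (a formula $\psi_i$ at the root), and
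$m$ interfaces. It also contains a set of links, each of which joins a call or
hole of one constituent to a head or entry of another constituent with the same
predicate. We require that nothing be linked twice, that no cycle be created, and
that at most $3w$ items remain unlinked, none at the root. The unlinked items
form the interface of the label. There are finitely many labels.

A labelling of a subtree is \emph{well formed} if the interfaces listed in each
label are those of the labels of the children. It then describes a fragment, or a
parse if the subtree is the whole skeleton. Conversely, by Lemma~\ref{lem:cross},
an admissible parse of a consistent skeleton is described by exactly one
well-formed labelling, in which every link is recorded at the least common
ancestor of its ends.

\begin{lemma}\label{lem:mso}
One can compute deterministic bottom-up finite tree automata for the following
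properties:
\begin{enumerate}
\item a skeleton is consistent;
\item a skeleton is consistent, and a given labelling is well formed and
describes an admissible parse;
\item for a given $k\ge1$, a skeleton and each of $k$ given labellings satisfy
Property 2, and the $k$ parses cover the skeleton.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite{TW} it suffices to define the properties in MSO. Well-formedness is a
local condition. A variable of $\Lambda_S$ or $\Theta_\mu$ is given by a node and
a name from a fixed finite set. A call is linked to a head iff their positions,
followed upwards through the interfaces, reach the two ends of a link in some
label. Hence the location and key atoms of $\Lambda_S$ and $\Theta_\mu$ are
MSO-definable relations on variables, and so are their transitive closures. This
handles all conditions on locations.

View a key constraint as a directed graph with weak and strict edges, and call a
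path strict if it contains a strict edge. The constraint is satisfiable iff there
is no strict cycle. This gives Properties 1 and 2.

Since $\Q$ is dense and has no endpoints, an existential variable is eliminated
by composing its incoming edges with its outgoing edges. Therefore $K_\mu$ is
false if the graph of $\Theta_\mu$ has a strict cycle. Otherwise it is equivalent
to the conjunction of the atoms $a\le b$ (resp.\ $a<b$) such that $a,b$ are left
variables and this graph has a path (resp.\ a strict path) from $a$ to $b$. So
$\mu_1,\dots,\mu_k$ fail to cover $S$ iff one can pick such an atom for every
$\mu_i$ without a strict cycle, in such a way that adding the negations of these
atoms to the graph of $\Lambda_S$ creates no strict cycle. For fixed $k$ this is
an MSO condition.
\end{proof}

We denote by $\FA_0$ the automaton for Property 1 and by $\FA_k$ the automaton
for Property 3. We assume that $\FA_k$ has a rejecting sink state.

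We now turn to numbers. The \emph{piece} at a cell of a left tree is the subtree
of the skeleton rooted at that cell, together with the values of its numeric
fields. Consider a fragment on a piece, and let $\xi$ be the tuple of numeric
arguments of its holes. The definitions of the right rules express every numeric
variable of the fragment as an affine function of $\xi$ with integer
coefficients. Let $H(\xi)$ be the tuple of numeric parameters of the entries, and
let $G(\xi)$ be the sum of the squares $P^2$ over all guards $P=0$. The
\emph{summary} of the fragment is the list of the coefficients of $H$ and $G$. It
has bounded length, since $G$ has degree at most $2$. The \emph{relation} of the
fragment is
\[
\{(\xi,H(\xi)) \mid \xi \text{ is a tuple of integers and } G(\xi)=0\}.
\]
The same definitions apply to a whole parse of a left tree. There is then no
entry and no hole, $G$ is a number, and an admissible parse is exact iff $G=0$.

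\begin{lemma}\label{lem:compose}
Fix the label of the top node of a well-formed labelling. Let $\vec{y}$ be the
values of the numeric fields of that node, or of the free numeric variables if it
is the root.
\begin{enumerate}
\item The summary is the image of $\vec{y}$ and of the summaries at the children
under a polynomial map that can be computed from the label.
\item The relation is determined by $\vec{y}$ and the relations at the children.
\end{enumerate}
\end{lemma}
\begin{proof}
The parameters of an entry depend only on the holes below it, and the links of
the label create no cycle. We may therefore process these links from the bottom
up, replacing the arguments of each linked call or hole by the affine functions
that define its target. The order of the substitutions depends only on the label,
and each acts polynomially on coefficients. The new polynomial $G$ is obtained by
applying them to the polynomials $G$ of the children and to the squared guards of
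the node, and adding the results. This proves the first assertion.

The relation is the projection, onto the entries and holes, of the set of integer
solutions of the numeric constraints of the fragment. Distinct constituents
interact only through the links of the label. This proves the second assertion.
\end{proof}

\section{Finitary Sequents}

\begin{definition}\label{def:finitary}
Let $\W$ assign to every consistent left tree $T$ a set $\W(T)$ of exact parses.
It is \emph{$k$-valued} if:
\begin{itemize}
\item[(F1)] for every $T$, the parses in $\W(T)$ have at most $k$ key conditions,
up to equivalence;
\item[(F2)] for every piece $t$, the fragments $\mu|_t$ have at most $k$ distinct
relations, as we range over all $T$, all occurrences of $t$ in $T$ and all
$\mu\in\W(T)$.
\end{itemize}
The sequent is \emph{finitary} if the assignment of all exact parses is
$k$-valued for some $k$. A \emph{witness} is an assignment $\W$ that is
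$k$-valued for some $k$ and such that $\W(T)$ covers $T$ for every consistent
left tree $T$.
\end{definition}

By Proposition~\ref{prop:valid}, every valid finitary sequent has a witness.
Note that the number of parses is not restricted. If the key and numeric
variables of the consequent occur only as distinct, unconstrained, existentially
quantified fields, then the sequent is finitary with $k=1$, however ambiguous its
rules are. In particular this holds for the established sequents of
\cite{IRS,EP} with no theory other than equality.

\begin{example}\label{ex:rb}
A witness may exist for a sequent that is not finitary. The following rules,
where $p,q\in\{\pr{black},\pr{red}\}$, guess a red-black colouring that is not
stored in the heap:
\begin{align*}
\pr{black}(x,m)&\Leftarrow x\mapsto\pr{leaf}*m=0\\
\pr{black}(x,m)&\Leftarrow x\mapsto\pr{node}(x',x'',v)*p(x',m-1)*q(x'',m-1)\\
\pr{red}(x,m)&\Leftarrow x\mapsto\pr{node}(x',x'',v)*\pr{black}(x',m)*\pr{black}(x'',m).
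\end{align*}
The sequent $\pr{avl}(x,a,b,h,n)\vdash\exists m.\,\pr{black}(x,m)$ is not
finitary, because a perfect tree of height $h$ can be parsed with about $h/2$
values of $m$. Now use the classical colouring, in which a node is red iff its
height is odd and it has a parent of even height. It gives an exact parse in
which a subtree of height $h$ has $m=\lceil h/2\rceil$ if it is black and
$m=\lfloor h/2\rfloor$ if it is red. These parses form a $2$-valued witness.
\end{example}

We now give a sufficient condition that can be checked. The right rules whose
numeric part has no rational solution are discarded first.

\begin{definition}
A \emph{grading} consists of a set of right predicates, called \emph{graded},
each with a distinguished numeric parameter, its \emph{grade}, and of a partition
of the right rules into \emph{groups}, such that:
\begin{itemize}
\item[(G1)] the rules of a group differ only in their numeric parts;
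\item[(G2)] if a rule has a graded head with grade $y$, and $y_1,\dots,y_m$ are
the grades of its graded calls, then its numeric part implies over $\Q$ equations
$y=y_i+c_i$ with $c_i\in\Z$ for all $i$, or an equation $y=c$ if $m=0$;
\item[(G3)] two distinct rules of a group have a graded head and disagree on some
difference $c_i-c_j$.
\end{itemize}
The \emph{shape} of a parse is obtained by replacing each rule by its group. The
sequent is \emph{structural} if there are a grading and a bound $K$ such that the
admissible parses of every consistent skeleton have at most $K$ shapes.
\end{definition}

Suppose that each predicate has at most one group for each constructor, and that
the first argument of every call of every $\psi_i$ is a free variable. Then the
shape of an admissible parse is determined from the top down by the choice of
$\psi_i$, so the sequent is structural whatever its antecedent. This applies to
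$\pr{avl}$, whose three recursive rules form one group, and to $\pr{sb}$, with no
graded predicate. It also applies to red-black trees with one constructor per
colour and to B-trees with one constructor per degree.

\begin{theorem}\label{thm:structural}
It is decidable whether a sequent with an established and ranked antecedent and
an equational consequent is structural. If it is structural then it is finitary.
\end{theorem}
\begin{proof}
There are finitely many candidate gradings, and (G1)--(G3) are checked by linear
algebra. Fix a grading. By (G1), admissibility and key conditions depend only on
shapes, and shapes may be identified with the parses that use one fixed
representative of each group. Let $\FA$ be the automaton for Property 2 of
Lemma~\ref{lem:mso}, restricted to these representatives, and let $b$ be its
number of states. By guessing the labels and storing the current one in the
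state, we obtain a finite tree automaton on skeletons with one accepting run for
each admissible shape. It is decidable whether the number of accepting runs of a
finite tree automaton is bounded \cite{Seidl}. This proves the first assertion.

Assume that $K$ is a bound. Then (F1) holds for every $k\ge K$. For (F2), fix a
piece $t$ and consider the restrictions to $t$ of admissible shapes. Those that
lead $\FA$ to the same state can all be substituted into one accepted labelling,
so there are at most $K$ of them. Hence there are at most $Kb$ restrictions in
total. Fix one. It remains to bound the number of ways to choose a rule in each
group so that the numeric constraints of the fragment are satisfiable.

Call a cell \emph{grounded} if its head is graded and either it has no graded
call, or one of its graded calls is linked to a grounded cell of the fragment. By
(G2), the grade of a grounded cell is determined by the rules chosen at that cell
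and below it in the fragment. Call a cell \emph{critical} if its head is graded
and it has at least two graded calls, not all linked to grounded cells.

The graded holes and the cells with a graded head that are not grounded form a
forest, all of whose leaves are holes. This forest has at most $3w$ trees and at
most $3w$ branching nodes. A critical cell is a branching node of this forest or
the parent of one of its roots, so there are at most $6w$ critical cells.

At any other cell, either the group is a singleton by (G3), or all graded calls
are linked to grounded cells. In the latter case the rules chosen below determine
the differences $y_j-y_i=c_i-c_j$, and by (G3) at most one rule of the group is
possible. The choices at the critical cells thus determine all the others. If
every group has at most $u$ rules, then (F2) holds with $k=Kb\,u^{6w}$.
\end{proof}

\section{Table Systems}

Left trees do not form a regular language, because the ranks of siblings are
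related. They can however be generated rank by rank. The following devices are a
bottom-up version, for trees, of ET0L systems \cite{Rozenberg}.

Consider a finite alphabet in which each letter $f$ has an arity $m$ and a number
$e$ of inputs. A \emph{term} is an expression $f(\vec{a};t_1,\dots,t_m)$, where
$\vec{a}\in\Z^e$ and the $t_i$ are terms.

\begin{definition}
A \emph{table system} consists of finitely many \emph{registers}, one of which is
called $\Out$, finitely many \emph{tables}, and a regular set $C$ of words of
tables. A table $\tau$ assigns to each register $X$ a finite set $\tau(X)$ of
\emph{expressions}, each of the form $Y$ or $f(Y_1,\dots,Y_m)$, where $Y$ and the
$Y_i$ are registers.

For a word $\omega$ of tables, the set of terms $X(\omega)$ is defined as
follows. It is empty if $\omega$ is empty. The set $X(\omega\tau)$ is the union,
over the expressions in $\tau(X)$, of the sets $Y(\omega)$ and
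$\{f(\vec{a};t_1,\dots,t_m)\mid \vec{a}\in\Z^e,\ t_i\in Y_i(\omega)\}$
respectively. The \emph{language} of the system is
$\bigcup_{\omega\in C}\Out(\omega)$.
\end{definition}

By (L2), every static parameter in a left tree is a copy of one of
$z_1,\dots,z_g$. We annotate the left predicates and rules with this information,
which takes finitely many values. The tests of an annotated rule then compare its
rank $r$ with constants and with terms $z_i+c$.

Let $\underline{n}$ be the \emph{numeral} $\pr{succ}^n(\pr{zero})$. Consider a
cell with annotated rule $\rho$, marks $M$, inputs $\vec{a}$ and rank $n$, whose
children have codes $t_1,\dots,t_m$. Its \emph{code} is the term
$(\rho,M)(\vec{a};\underline{n},t_1,\dots,t_m)$. The code of the whole left tree
is, in the same way,
$(\phi,M)(\vec{a};\underline{z_1},\dots,\underline{z_g},t_1,\dots,t_m)$. By (L4),
the code of a cell determines its piece, and the code of a left tree determines
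that tree.

\begin{lemma}\label{lem:table}
One can compute a table system whose language is the set of codes of left trees.
\end{lemma}
\begin{proof}
Let $c_0\ge 0$ bound the constants in (L1). We use registers $N$, $\Out$,
$Z_1,\dots,Z_g$, a register $U_l$ for the $l$-th call of $\phi$, and registers
$X_{p,j}$ and $Y_{p,j}$ for every annotated predicate $p$ and $0\le j\le c_0$.
Given values of $\vec{z}=(z_1,\dots,z_g)$, the \emph{profile} of $n\in\N$ is the
set of those tests and atoms $r=z_i$ that are true for $r=n$. The tables are the
following, and a register that is not mentioned keeps its content.
\begin{itemize}
\item $\tab{init}$ sets $N$ to $\pr{zero}$.
\item $\tab{step}_\pi$ adds $(\rho,M)(N,V_1,\dots,V_m)$ to $X_{p,0}$ and to
$Y_{p,0}$, for every $p$, every annotated rule $\rho$ for $p$ whose tests belong
to $\pi$, and every $M$. If the $i$-th call of $\rho$ has predicate $q$, then
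$V_i$ is $X_{q,c}$ when its atom in (L1) is $r'=r-c$, and $Y_{q,c}$ when it is
$r'\le r-c$.
\item $\tab{save}_\pi$ acts for each $i$ such that $\pi$ contains $r=z_i$. It
sets $Z_i$ to $N$, and it sets $U_l$ to $X_{p,0}$ whenever the $l$-th call of
$\phi$ has predicate $p$ and rank $z_i$.
\item $\tab{up}$ sets $N$ to $\pr{succ}(N)$, $X_{p,j+1}$ to $X_{p,j}$ and
$Y_{p,j+1}$ to $Y_{p,j}$ for $j<c_0$, and empties $X_{p,0}$.
\item $\tab{end}$ sets $\Out$ to the union over $M$ of
$(\phi,M)(Z_1,\dots,Z_g,U_1,U_2,\dots)$.
\end{itemize}
The set $C$ is the union of the sets
\[
\tab{init}\;\tab{step}_{\pi_0}^*\,\tab{save}_{\pi_0}\;\tab{up}\;
\tab{step}_{\pi_1}^*\,\tab{save}_{\pi_1}\;\cdots\;\tab{up}\;
\tab{step}_{\pi_n}^*\,\tab{save}_{\pi_n}\;\tab{end},
\]
where $\pi_0,\dots,\pi_n$ are the profiles of $0,\dots,n$ for some $\vec{z}$ that
satisfies the numeric part of $\phi$ and has all its components at most $n$. In
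the word $\pi_0\cdots\pi_n$, the value of $z_i$ is the position that contains
$r=z_i$. The set of these words is thus first-order definable, and $C$ is
effectively regular.

Fix $\vec{z}$ and a corresponding word of $C$. By induction on its prefixes,
after $n$ occurrences of $\tab{up}$ the register $N$ contains only
$\underline{n}$, and $X_{p,j}$ (resp.\ $Y_{p,j}$) contains only codes of subtrees
for $p$ that satisfy their numeric constraints and have rank $n-j$ (resp.\ at
most $n-j$). Conversely, suppose that each $\tab{step}$ table is repeated at
least $h$ times. Then, when $\tab{save}_{\pi_n}$ is applied, these registers
contain all such codes whose skeleton has at most $h$ levels. This follows by
induction on $n$ and then on the number of levels, because ranks do not increase
along calls. Hence $\tab{end}$ produces only codes of left trees, and it produces
each of them for some word of $C$.
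\end{proof}

\section{The Proof Procedure}

\subsection{Polynomial Automata}

\begin{definition}
A \emph{polynomial automaton} of dimension $d$ assigns to each letter $f$, with
arity $m$ and $e$ inputs, a finite nonempty set $\Delta_f$ of polynomial maps
$\R^e\times(\R^d)^m\to\R^d$. It also has a polynomial $\Acc$ in $d$ variables.
All coefficients are rational. A \emph{run} on a term chooses a map in $\Delta_f$
at every node with letter $f$, and its \emph{value} is obtained by evaluating
these maps bottom-up. The term is \emph{accepted} if $\Acc$ vanishes at the value
of some run.

A \emph{strategy} is a function $\sigma$ from terms to $\Q^d$ such that, for
every term $t=f(\vec{a};t_1,\dots,t_m)$, there is $F\in\Delta_f$ with
$\sigma(t)=F(\vec{a},\sigma(t_1),\dots,\sigma(t_m))$. It \emph{wins} on a set $L$
if $\Acc(\sigma(t))=0$ for all $t\in L$.
\end{definition}

A strategy has to treat a subterm without seeing its context. It is not required
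to be computable.

For $k,\ell\ge1$ we define a polynomial automaton $\PA_{k,\ell}$ on codes. States
of finite automata are represented by integers, and their transitions by
interpolating polynomials. On a numeral, the automaton computes the number
denoted. On any other code it computes the rank and measures of the top node (if
this node is a cell), the state of $\FA_0$ on the skeleton, and $\ell$
\emph{tokens}. A token consists of a state of $\FA_k$ and of $k$ summaries,
padded with zeros to a fixed length.

By (L4), the measures and numeric fields of a cell are polynomials in its inputs
and in values computed on its immediate subterms. The same holds for the free
numeric variables at the root. So only the tokens involve a choice. For each new
token, a map in $\Delta_f$ does one of two things.
\begin{itemize}
\item It makes the token \emph{dead}, by giving it the sink state of $\FA_k$ and
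zero summaries.
\item It selects $k$ labels for the node and one token of each child. It then
computes the new state by the transition of $\FA_k$, and the $k$ new summaries by
the maps of Lemma~\ref{lem:compose}(1).
\end{itemize}
The set $\Delta_f$ contains one map for each combination of such decisions.
Finally, let $s_0$ be the state of $\FA_0$, let $s_j$ be the state in the $j$-th
token, and let $G_{j,i}$ be the constant coefficient of the polynomial $G$ in its
$i$-th summary. We put
\[
\Acc=\mathit{cons}(s_0)\cdot\prod_{j=1}^{\ell}
\Big(\mathit{rej}(s_j)+\sum_{i=1}^kG_{j,i}^2\Big),
\]
where the polynomial $\mathit{cons}$ is $1$ on the accepting states of $\FA_0$
and $0$ on the others, and $\mathit{rej}$ is $0$ on the accepting states of
$\FA_k$ and $1$ on the others.

\subsection{Certificates}

Fix a table system and a polynomial automaton of dimension $d$. Take a complete
deterministic finite automaton for $C$ in which every state is reachable. The set
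of registers that are nonempty after $\omega\tau$ depends only on $\tau$ and on
the set of those that are nonempty after $\omega$. After a product construction,
we may thus assume that this set is determined by the state $s$ reached on
$\omega$. Its elements are \emph{live} at $s$, and an expression is live at $s$
if all its registers are. No register is live at the initial state.

The terms in a register have unboundedly many values, and we approximate the set
of these values by a list of fixed length. Let $D\ge1$. For $v\in\R^d$, let
$v^{(D)}$ be the vector of all monomials of degree at most $D$ in the coordinates
of $v$, and let $n_D$ be its length. For a list $B=(b_1,\dots,b_{n_D})$ of points
of $\R^d$, we put
\[
\hull{B}=\big\{v\in\R^d \mid v^{(D)}\text{ is a linear combination of }
b_1^{(D)},\dots,b_{n_D}^{(D)}\big\}.
\]
By extracting a basis, we see that every nonempty set $A\subseteq\R^d$ contains a
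list $B$, possibly with repetitions, such that $A\subseteq\hull{B}$.

\begin{definition}\label{def:cert}
A \emph{certificate} consists of a number $D\ge1$ and, for every state $s$, a
first-order formula $\Phi_s(\vec{B})$ over the field $\R$, where $\vec{B}$
contains a list $B_X$ of $n_D$ points for each register $X$ live at $s$. The
following conditions must hold.
\begin{itemize}
\item[(C1)] The formula of the initial state is true.
\item[(C2)] If a table $\tau$ leads from $s$ to $s'$ and $\Phi_s(\vec{B})$ holds,
then there is $\vec{B}'$ satisfying $\Phi_{s'}$ such that, for every register $X$
and every expression of $\tau(X)$ that is live at $s$:
\begin{itemize}
\item if the expression is $Y$, then $\hull{B_Y}\subseteq\hull{B'_X}$;
\item if it is $f(Y_1,\dots,Y_m)$, then for all $\vec{a}\in\R^e$ and
$v_i\in\hull{B_{Y_i}}$ there is $F\in\Delta_f$ with
$F(\vec{a},v_1,\dots,v_m)\in\hull{B'_X}$.
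\end{itemize}
\item[(C3)] If $s$ is accepting, $\Out$ is live at $s$ and $\Phi_s(\vec{B})$
holds, then $\Acc$ vanishes on $\hull{B_{\Out}}$.
\end{itemize}
\end{definition}

These conditions are first-order sentences over $\R$, so they are decidable
\cite{Tarski}.

\begin{definition}
A \emph{proof} of the sequent consists of numbers $k,\ell\ge1$ and of a
certificate for the table system of Lemma~\ref{lem:table} and the automaton
$\PA_{k,\ell}$.
\end{definition}

The procedure runs two searches in parallel. One enumerates candidate proofs and
answers ``valid'' if it finds a proof. The other is the search of
Proposition~\ref{prop:valid}, and answers ``not valid'' if it finds a consistent
left tree that is not covered by its exact parses.

\section{Soundness}

\begin{lemma}\label{lem:certsound}
If a table system and a polynomial automaton have a certificate, then the
automaton accepts every term in the language of the system.
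\end{lemma}
\begin{proof}
We claim that for every word $\omega$, leading to a state $s$, there is $\vec{B}$
satisfying $\Phi_s$ such that every term in every $X(\omega)$ has a run with
value in $\hull{B_X}$. For the empty word this is (C1). Given $\vec{B}$ for
$\omega$, take for $\omega\tau$ the tuple $\vec{B}'$ provided by (C2). A term
that is copied keeps its run. For a term $f(\vec{a};t_1,\dots,t_m)$, we extend
the runs on the $t_i$ by the map $F$ given by (C2). This proves the claim, and
the lemma follows from (C3).
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If a sequent with an established and ranked antecedent and an equational
consequent has a proof, then it is valid.
\end{theorem}
\begin{proof}
Let $T$ be a consistent left tree. By Lemmas~\ref{lem:table} and
\ref{lem:certsound}, the automaton $\PA_{k,\ell}$ accepts the code of $T$. Since
$\mathit{cons}(s_0)=1$, some token at the root has an accepting state, and all
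its numbers $G_{j,i}$ are zero. Follow from this token the selections made by the
run. No dead token is met, since the sink state would propagate to the root. We
thus obtain $k$ labellings of the skeleton that are accepted by $\FA_k$. They are
well formed, and they describe admissible parses that cover $T$. By
Lemma~\ref{lem:compose}(1) the token contains their summaries, so these parses
are exact. We conclude by Proposition~\ref{prop:valid}.
\end{proof}

\section{Completeness And Termination Results}

\subsection{From Strategies to Certificates}

We use the following result, a first version of which is due to Cohen
\cite{Cohen}.

\begin{theorem}[{\cite[Theorem 1.1]{HS}}]\label{thm:HS}
Let $J$ be a finite set. Every ideal of $\Q[x_{j,i}\mid j\in J,\ i\in\N]$ that is
stable under all permutations of the index $i$ is generated by the images of
finitely many polynomials under these permutations.
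\end{theorem}

The next theorem is the main step of the paper. It does not refer to Separation
Logic.

\begin{theorem}\label{thm:cert}
If a polynomial automaton has a strategy that wins on the language of a table
system, then the system and the automaton have a certificate.
\end{theorem}
\begin{proof}
Let $\sigma$ be a winning strategy.

\smallskip\noindent\textbf{Step 1: the ideals.}
For a state $s$, we introduce a \emph{block} $x_{X,i}$ of $d$ indeterminates for
every register $X$ live at $s$ and every $i\in\N$. A \emph{configuration} $A$ at
$s$ gives a nonempty set $A_X\subseteq\R^d$ for every such $X$. It
\emph{satisfies} a polynomial if the polynomial vanishes whenever each block
$x_{X,i}$ receives a point of $A_X$, the points being chosen independently. The
rational polynomials satisfied by $A$ form an ideal that is stable under
permutations of $i$.

Let $I_s$ be the set of rational polynomials that are satisfied by the
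configuration $(\sigma(X(\omega)))_X$ for every word $\omega$ leading to $s$. It
is a stable ideal. By Theorem~\ref{thm:HS}, there is a finite set
$E_s\subseteq I_s$ such that every configuration that satisfies $E_s$ satisfies
$I_s$. Let $D\ge1$ bound the degrees in all the sets $E_s$. Let $\Phi_s(\vec{B})$
state that the finite configuration formed by the lists $B_X$ satisfies $E_s$.
This is a finite conjunction of polynomial equations. We have:
\begin{equation}\label{eq:hull}
\text{if $\Phi_s(\vec{B})$ holds, then the configuration $(\hull{B_X})_X$
satisfies $I_s$.}
\end{equation}
Indeed, let $P\in E_s$. When all blocks but one are fixed, $P$ is a linear
function of $v^{(D)}$, where $v$ is the value of the remaining block. If this
function vanishes for $v$ in $B_X$, then it vanishes for $v$ in $\hull{B_X}$. By
treating the blocks one after the other, we see that $(\hull{B_X})_X$ satisfies
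$E_s$, hence $I_s$.

\smallskip\noindent\textbf{Step 2: Conditions (C1) and (C3).}
At the initial state there is no block and $I_s=\{0\}$, so (C1) holds. If $s$ is
accepting and $\Out$ is live at $s$, then $\Acc(x_{\Out,0})\in I_s$ because
$\sigma$ wins. So (C3) follows from (\ref{eq:hull}).

\smallskip\noindent\textbf{Step 3: reduction of (C2) to a finite problem.}
Let $\tau$ lead from $s$ to $s'$ and assume that $\Phi_s(\vec{B})$ holds. An
\emph{$X$-item} is an expression of $\tau(X)$ that is live at $s$, together with
arguments. For an expression $Y$, the argument is a point $v\in\hull{B_Y}$. For
$f(Y_1,\dots,Y_m)$, the arguments are inputs $\vec{a}\in\R^e$ and points
$v_i\in\hull{B_{Y_i}}$. A \emph{choice} $\gamma$ assigns a map $F\in\Delta_f$ to
every item of the second kind. The \emph{value} of an item under $\gamma$ is $v$
or $F(\vec{a},v_1,\dots,v_m)$ respectively. Let $A^\gamma_X$ be the set of values
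of the $X$-items. It is nonempty iff $X$ is live at $s'$.

It suffices to find $\gamma$ such that $A^\gamma$ satisfies $E_{s'}$. We can then
take for $B'_X$ a list of points of $A^\gamma_X$ with
$A^\gamma_X\subseteq\hull{B'_X}$, and all the requirements of (C2) are met.

The choices form a product of finite sets, which is compact. The requirement on
$\gamma$ is a conjunction of conditions, each of which involves finitely many
items. It is therefore enough to prove the following for every finite set
$\mathcal{J}$ of items: there is a choice on $\mathcal{J}$ under which every
$P\in E_{s'}$ vanishes whenever each of its blocks $x_{X,i}$ receives the value
of an $X$-item of $\mathcal{J}$.

\smallskip\noindent\textbf{Step 4: the finite problem.}
In the items of $\mathcal{J}$, replace every occurrence of a point taken from
some $\hull{B_Y}$ by a new block $x_{Y,i}$, and every input by a new
indeterminate. Let $\vec{x}$ be the tuple of these blocks and $\alpha$ the tuple
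of these indeterminates, and let $\vec{v}^*$ and $\vec{a}^*$ be the values they
replace. For a choice $\gamma$ on $\mathcal{J}$, the value of each item becomes a
tuple of polynomials in $(\alpha,\vec{x})$. There are finitely many ways to
substitute these tuples into the elements of $E_{s'}$ as in Step 3. Let
$Q_\gamma(\alpha,\vec{x})$ be the sum of the squares of the resulting
polynomials, and let
\[
Q=\prod_\gamma Q_\gamma ,
\]
where $\gamma$ ranges over the finitely many choices on $\mathcal{J}$. We have to
show that $Q(\vec{a}^*,\vec{v}^*)=0$.

Let $\vec{a}$ be an integer value for $\alpha$, and let $\omega$ lead to $s$.
Give to each block $x_{Y,i}$ of $\vec{x}$ a value $\sigma(t_{Y,i})$, with
$t_{Y,i}\in Y(\omega)$. With these terms and inputs, each $X$-item of
$\mathcal{J}$ denotes a term of $X(\omega\tau)$. Since $\sigma$ is a strategy,
there is a choice $\gamma$ under which every item evaluates to the image under
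$\sigma$ of the term that it denotes. As $E_{s'}\subseteq I_{s'}$, the polynomial
$Q_\gamma$ vanishes at these values, and so does $Q$.

We have shown that $Q(\vec{a},\vec{x})\in I_s$ for every integer tuple $\vec{a}$.
By (\ref{eq:hull}), the polynomial $Q(\alpha,\vec{v}^*)$ vanishes at all integer
tuples. It is therefore the zero polynomial, and $Q(\vec{a}^*,\vec{v}^*)=0$.
\end{proof}

\begin{corollary}
Given a table system and a polynomial automaton in which every $\Delta_f$ is a
singleton, it is decidable whether the automaton accepts every term in the
language of the system.
\end{corollary}
\begin{proof}
There is a single strategy, and it wins iff all these terms are accepted. We
search in parallel for a certificate and for a term of the language that is not
accepted. By Lemma~\ref{lem:certsound} and Theorem~\ref{thm:cert}, exactly one
search succeeds.
\end{proof}

\subsection{From Witnesses to Strategies}

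\begin{lemma}\label{lem:strategy}
If the sequent has a witness, then for some $k$ and $\ell$ the automaton
$\PA_{k,\ell}$ has a strategy that wins on the codes of left trees.
\end{lemma}
\begin{proof}
Let $\W$ be a $k$-valued witness, with $k\ge1$. For every consistent left tree
$T$ the set $\W(T)$ covers $T$, so it is nonempty. By (F1), we can fix a
$k$-tuple $\vec{m}(T)$ of parses in $\W(T)$, possibly with repetitions, that
covers $T$.

Let $t$ be the code of a cell or of a left tree. A $k$-tuple of labellings of its
skeleton is \emph{useful} if it is the restriction of some $\vec{m}(T)$ to an
occurrence of $t$ in the code of $T$. The \emph{class} of a $k$-tuple of
well-formed labellings consists of the state that it gives in $\FA_k$, of its $k$
interfaces and of its $k$ relations. Let $b$ be the number of states of $\FA_k$
and let $\ell=b\,(\iota k)^k$. The useful tuples for $t$ have at most $\ell$
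classes. For a cell this follows from (F2), since $t$ determines the piece. For a
left tree there is at most one useful tuple.

We define the strategy $\sigma$ by induction on terms and maintain the following
property. For every useful tuple for $t$, some token of $\sigma(t)$ consists of
the state and the summaries of a well-formed tuple of labellings of the same
class.

Pick one useful tuple for $t$ in each class that contains one. Its restrictions
to the children are useful, so the induction hypothesis provides a token at each
child. We form a new token by selecting these tokens and the $k$ labels that the
tuple has at the top node. The labellings behind the selected tokens have the
same interfaces as the restrictions, so together with these labels they form a
well-formed tuple. By Lemma~\ref{lem:compose}(1), the new token consists of the
state and summaries of this tuple. By Lemma~\ref{lem:compose}(2) and the
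determinism of $\FA_k$, its class is that of the tuple we picked. The remaining
tokens are made dead. On terms that are not codes, $\sigma$ makes arbitrary
choices.

Now let $t$ be the code of a left tree $T$. If $T$ is not consistent, then the
factor $\mathit{cons}(s_0)$ of $\Acc(\sigma(t))$ is zero. Otherwise some token
comes from a tuple in the class of $\vec{m}(T)$. Its state is accepting and its
$k$ relations are nonempty, so its $k$ numbers $G$ are zero. In both cases
$\Acc(\sigma(t))=0$.
\end{proof}

\begin{theorem}[Termination]\label{thm:main}
Consider sequents with progressing and connected rules, an established and ranked
antecedent and an equational consequent. The procedure never returns a wrong
answer on such a sequent. It terminates if the sequent is not valid, and also if
the sequent has a witness. In particular, it decides the validity of those that
are finitary, hence of those that are structural.
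\end{theorem}
\begin{proof}
The answers are correct by Theorem~\ref{thm:sound} and
Proposition~\ref{prop:valid}. The latter also gives termination on sequents that
are not valid. If there is a witness, then Lemma~\ref{lem:strategy},
Lemma~\ref{lem:table} and Theorem~\ref{thm:cert} show that a proof exists, and
the enumeration finds one. Finally, valid finitary sequents have a witness, and
structural sequents are finitary by Theorem~\ref{thm:structural}.
\end{proof}

\section{Undecidability Results}\label{sec:undec}

We show that three natural extensions of the decidable class are undecidable. For
the second one, the relation of a fragment is defined as the projection of the
solutions of its numeric constraints onto its entries and holes.

\begin{theorem}\label{thm:undec}
Validity is undecidable for each of the following classes of sequents with
progressing and connected rules and an established antecedent:
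\begin{enumerate}
\item the antecedent is ranked and the consequent is equational;
\item the antecedent is ranked, the sequent is finitary, and the consequent is
equational except that guards $y\ne0$ are allowed;
\item every left predicate has two ranks, each subject to (L1) and (L3), and the
consequent is empty.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first two classes we reduce from the halting problem for two-counter
machines started with both counters at zero \cite{Minsky}. A transition carries
an operation $o$ among $\pr{inc}_i$, $\pr{dec}_i$ and $\pr{zero}_i$, with
$i\in\{1,2\}$. The last two are enabled when counter $i$ is respectively positive
and zero. Let $\delta_o\in\Z^2$ be the effect of $o$. The left rules, with rank
$0$, are $\pr{run}_{q_0}(x)\Leftarrow x\mapsto\pr{start}$ for the initial state
$q_0$, and $\pr{run}_{q}(x)\Leftarrow x\mapsto o(y)*\pr{run}_{q'}(y)$ for every
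transition from $q'$ to $q$ with operation $o$. The right rules are the
following, for all $o$, $i$ and $\varepsilon\in\{0,1\}$, where
$\vec{m}=(m_1,m_2)$:
\begin{align*}
\pr{cnt}(x,\vec{m},n)&\Leftarrow x\mapsto\pr{start}*\vec{m}=\vec{0}*n=1\\
\pr{cnt}(x,\vec{m},n)&\Leftarrow x\mapsto o(y)*\pr{cnt}(y,\vec{m}',n')
 *\vec{m}=\vec{m}'+\delta_o*n=n'+\varepsilon\\
\pr{bad}(x)&\Leftarrow x\mapsto o(y)*\pr{bad}(y)\\
\pr{bad}(x)&\Leftarrow x\mapsto\pr{dec}_i(y)*\pr{cnt}(y,\vec{m},n)*m_i=0\\
\pr{bad}(x)&\Leftarrow x\mapsto\pr{zero}_i(y)*\pr{cnt}(y,\vec{m},n)*m_i=n .
\end{align*}
A model of $\pr{run}_q(x)$, read from its last record to its first, is a path
from $q_0$ to $q$ in the control graph. On a path with $j$ operations, $\pr{cnt}$
holds iff $\vec{m}$ is their total effect and $1\le n\le j+1$. So a genuine
computation does not satisfy $\pr{bad}$. On any other path, consider the first
operation that is not enabled, and let $j$ be the number of earlier operations.
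The counters lie between $0$ and $j$ at this point, so one of the last two rules
applies. Hence $\pr{run}_{\mathit{halt}}(x)\vdash\pr{bad}(x)$ is valid iff the
machine does not halt. This proves the first assertion.

For the second, delete the parameter $n$ and replace the guard $m_i=n$ by
$m_i\ne0$. The reduction remains correct. Every piece now has at most two
relations, one for $\pr{cnt}$ and one for $\pr{bad}$, and there is no key.

For the third, take a deterministic Turing machine started at position $0$ of a
blank two-way infinite tape. A \emph{symbol} is a tape letter, paired with the
state if the head is on it. Let $a(t,j)$ be the symbol at time $t$ and position
$j-t-2$, for $t,j\in\N$. It is blank if $j\le1$, or if $t=0$ and $j\ge3$, and
$a(0,2)$ is the initial symbol. In all other cases,
$a(t,j)=\delta(a(t-1,j-2),a(t-1,j-1),a(t-1,j))$ for a function $\delta$ given by
the machine. We introduce a predicate $p_a(x,t,j)$ for each symbol $a$. The three
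initial cases become rules that allocate a leaf and test $t$ and $j$ against
constants. For $a=\delta(a_1,a_2,a_3)$ we add the rule
\begin{align*}
p_a(x,t,j)\Leftarrow{}& x\mapsto\pr{c}(y_1,y_2,y_3)*p_{a_1}(y_1,t-1,j-2)\\
&*p_{a_2}(y_2,t-1,j-1)*p_{a_3}(y_3,t-1,j).
\end{align*}
By induction on $t$, the atom $p_a(x,t,j)$ has a model with given values
$t,j\in\N$ iff $a=a(t,j)$. We may assume that halting is signalled by a single
symbol $a$. The sequent with antecedent $p_a(x,t,j)$ and an empty consequent is
then valid iff the machine does not halt.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} provides a decidable class of the kind sought in
\cite{EP}, with recursion, order and arithmetic on both sides of the sequent. Our
proofs are not derivations in the calculus of \cite{EP}. A certificate relates
several heaps of the same rank, whereas a sequent describes one heap. It would be
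interesting to find inference rules that express this form of reasoning.

We give no bound on the running time, and no primitive recursive bound exists,
even for structural sequents. Indeed, the zeroness problem for deterministic
polynomial automata on words is not primitive recursive \cite{BDSW}. It is
expressed by an antecedent that generates all words as lists and keeps the vector
computed by the automaton, with a common denominator, in its measures. The
consequent is a list together with one equation. Better bounds may hold when the
only measures are heights and sizes.

Some limitations remain. We do not claim that being finitary is decidable; only
the structural condition is shown to be. Keys are compared in a dense order and
do not interact with numbers. Inequalities between numbers are excluded from the
consequent, so leftist heaps and weight-balanced trees cannot be specified there
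in the usual way. Since a disequation is a disjunction of two inequalities,
Theorem~\ref{thm:undec} shows that they can only be admitted under further
restrictions.

\begin{thebibliography}{99}

\bibitem{BDSW}
M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell.
Polynomial automata: Zeroness and applications.
In \emph{LICS}, 2017.

\bibitem{Cohen}
D.~E. Cohen.
On the laws of a metabelian variety.
\emph{Journal of Algebra}, 5:267--273, 1967.

\bibitem{CK}
K.~Culik~II and J.~Karhum\"aki.
The equivalence of finite valued transducers (on HDT0L languages) is decidable.
\emph{Theoretical Computer Science}, 47:71--84, 1986.

\bibitem{EIP}
M.~Echenim, R.~Iosif, and N.~Peltier.
Entailment checking in separation logic with inductive definitions is 2-EXPTIME hard.
In \emph{LPAR}, 2020.

\bibitem{EP}
M.~Echenim and N.~Peltier.
A proof procedure for separation logic with inductive definitions and theory reasoning.
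arXiv:2201.13227, 2022.

\bibitem{EPtwo}
M.~Echenim and N.~Peltier.
Two results on separation logic with theory reasoning.
arXiv:2206.09389, 2022.

\bibitem{EPtract}
M.~Echenim and N.~Peltier.
Tractable and intractable entailment problems in separation logic with inductively defined predicates.
\emph{Fundamenta Informaticae}, 194(1), 2025.

\bibitem{GL}
A.~Ghosh and S.~Lasota.
Equivariant ideals of polynomials.
In \emph{LICS}, 2024. arXiv:2402.17604.

\bibitem{GCW}
X.~Gu, T.~Chen, and Z.~Wu.
A complete decision procedure for linearly compositional separation logic with data constraints.
In \emph{IJCAR}, 2016.

\bibitem{HIV}
P.~Habermehl, R.~Iosif, and T.~Vojnar.
Automata-based verification of programs with tree updates.
\emph{Acta Informatica}, 47(1):1--31, 2010.

\bibitem{HS}
C.~J. Hillar and S.~Sullivant.
Finite Gr\"obner bases in infinite dimensional polynomial rings and applications.
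\emph{Advances in Mathematics}, 229(1):1--25, 2012. arXiv:0908.1777.

\bibitem{IRS}
R.~Iosif, A.~Rogalewicz, and J.~Simacek.
The tree width of separation logic with recursive definitions.
In \emph{CADE-24}, 2013.

\bibitem{KM}
D.~Kuperberg and A.~Majumdar.
Computing the width of non-deterministic automata.
\emph{Logical Methods in Computer Science}, 15(4), 2019.

\bibitem{LeLe}
Q.~L. Le and X.-B.~D. Le.
An efficient cyclic entailment procedure in a fragment of separation logic.
In \emph{FoSSaCS}, 2023. arXiv:2210.00616.

\bibitem{MPZ}
C.~Matheja, J.~Pagel, and F.~Zuleger.
A decision procedure for guarded separation logic: Complete entailment checking for separation logic with inductive definitions.
\emph{ACM Transactions on Computational Logic}, 24(1), 2023.

\bibitem{Minsky}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{QW}
X.~Qiu and Y.~Wang.
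A decidable logic for tree data-structures with measurements.
In \emph{VMCAI}, 2019.

\bibitem{Reynolds}
J.~C. Reynolds.
Separation logic: A logic for shared mutable data structures.
In \emph{LICS}, 2002.

\bibitem{Rozenberg}
G.~Rozenberg.
Extension of tabled 0L-systems and languages.
\emph{International Journal of Computer and Information Sciences}, 2:311--336, 1973.

\bibitem{Seidl}
H.~Seidl.
On the finite degree of ambiguity of finite tree automata.
\emph{Acta Informatica}, 26(6):527--542, 1989.

\bibitem{SMK}
H.~Seidl, S.~Maneth, and G.~Kemper.
Equivalence of deterministic top-down tree-to-string transducers is decidable.
\emph{Journal of the ACM}, 65(4), 2018.

\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{TLC}
M.~Tatsuta, Q.~L. Le, and W.-N. Chin.
Decision procedure for separation logic with inductive definitions and Presburger arithmetic.
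In \emph{APLAS}, 2016.

\bibitem{TW}
J.~W. Thatcher and J.~B. Wright.
Generalized finite automata theory with an application to a decision problem of second-order logic.
\emph{Mathematical Systems Theory}, 2(1):57--81, 1968.

\bibitem{XCW}
Z.~Xu, T.~Chen, and Z.~Wu.
Satisfiability of compositional separation logic with tree predicates and data constraints.
In \emph{CADE-26}, 2017.

\end{thebibliography}
\end{document}
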